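# The Accuracy of Rigorous Lower Bounds from Linearizations at Floating-Point Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearizing a convex optimization problem gives a rigorous lower bound for its optimal value. We ask how many bits of this value can be verified if the problem is linearized, without evaluation errors, at $k$ floating-point vectors with $t$-bit mantissas. We consider smooth problems with $n$ variables and finite simple bounds. For generic nondegenerate problems with a locally strongly convex objective and $l<n$ active constraints, we show that $\omega_kt-O(\log t)$ bits can be verified, where $\omega_k$ is a rational number given by an explicit recursion. This is best possible up to $O(\log t)$ if $k=1$ or if the active constraints are affine. In particular, for these generic problems Jansson's bound has $2nt/(2n-l)+O(\log t)$ correct bits at the best floating-point vector, but only $t+O(\log t)$ at the correctly rounded optimal point. Without genericity or nondegeneracy, $(2-2^{1-k})t-O(1)$ bits can be verified whenever a Karush-Kuhn-Tucker point exists, and no larger factor is valid in all dimensions.

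**Mathematics Subject Classifications.** 90C25, 65G20, 11J83, 11H06

**Key words:** Convex programming, Diophantine approximation, Floating-point numbers, Linear relaxations, Rigorous error bounds

## 1. Introduction

A branch and bound method may discard a subproblem only if a valid lower bound for its optimal value is available. For linear programs, Neumaier and Shcherbina [15] obtained such bounds from the approximate output of a solver. Jansson [10] did the same for convex programs, by linearizing at an approximate solution and charging the defect of the dual constraints to the simple bounds. Later developments are surveyed in [11].

By Theorem 2 of [10], this bound equals the optimal value if the arithmetic is exact and the problem is linearized at an exact Karush-Kuhn-Tucker point. The first assumption can be approached by accurate evaluation. The second usually cannot be met, because the optimal point is not a floating-point vector. Which floating-point vector should then be used, how accurate is the resulting bound, and what is gained by using several?

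For smooth problems and $t$-bit mantissas, two facts are elementary. Rounding the optimal point gives an error $O(2^{-t})$, and $n+1$ floating-point vectors surrounding it give $O(2^{-2t})$. We are not aware of results between these extremes.

Relaxations built from several tangent planes go back to Kelley [13], and weighted sums of tangent planes underlie the accuracy certificates of Nemirovski, Onn and Rothblum [14]. Recent work strengthens such bounds when a smoothness constant is known [5], or compresses the stored gradients [6]. These papers do not restrict the linearization points to a discrete set. Basu et al. [1] take the points from a given set and bound their number by a Helly number, but they certify the minimum over that set and not over the reals. Iterative refinement [7] gains accuracy by lengthening the approximate solution. That well-chosen floating-point numbers can be much better than rounded ones is known from polynomial approximation, see Brisebarre and Chevillard [2].

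Our aim is to determine the attainable accuracy. For $n$ variables and $l<n$ active constraints, define

$$b_0:=\frac12,\qquad b_{j+1}:=2b_j+\frac{l\,b_j+\sum_{i=1}^jb_i}{n-l-j}\quad(0\le j<n-l), \tag{1}$$

$$\omega_k:=2-\frac1{b_k}\quad(1\le k\le n-l),\qquad \omega_k:=2\quad(k>n-l). \tag{2}$$

We prove that $k$ floating-point vectors can verify $\omega_kt-O(\log t)$ bits for generic problems which are nondegenerate in the sense of Section 3. If $k=1$, or if the active constraints are affine, no choice of $k$ vectors verifies more than $\omega_kt+O(\log t)$ bits.

Already the case $k=1$ may be unexpected. Here $\omega_1=2n/(2n-l)$, whereas the correctly rounded optimal point has the exponent $1$. Thus one active constraint suffices to make correct rounding suboptimal in the order of magnitude.

Section 2 fixes the notation. Section 3 gives an estimate which needs no genericity, and reduces the nondegenerate case to a question about lattice simplices. This question is answered in Section 4, and the main theorem follows in Section 5. We close with an example and some conclusions.

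## 2. Notation

We consider a feasible problem

$$\min f(x)\quad\text{s.t.}\quad G(x)\le0,\quad Hx=h,\quad \underline x\le x\le\overline x, \tag{3}$$

where $f$ and the components of $G$ are convex and differentiable on $\mathbf R^n$, and the simple bounds are finite. The simple bounds are also listed among the components of $G$, so that they need no separate multipliers. The optimal value is $f^*$, and $x^*$ is an optimal point.

The Euclidean norm is denoted by $\|\cdot\|$, and $d^+:=\max\{d,0\}$, $d^-:=\min\{d,0\}$ are taken entrywise. *Weights* are nonnegative numbers with sum one. The letter $C$ denotes positive constants which may change from line to line.

The linearization of a function $\varphi$ at $x$ is $\varphi_x(\xi):=\varphi(x)+\nabla\varphi(x)^T(\xi-x)$. A finite nonempty set $X\subset\mathbf R^n$ defines the linear relaxation

$$\underline f(X):=\min\Big\{\max_{x\in X}f_x(\xi):\ G_x(\xi)\le0\ (x\in X),\ H\xi=h,\ \underline x\le\xi\le\overline x\Big\} \tag{4}$$

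with error $\operatorname{err}(X):=f^*-\underline f(X)\ge0$. No better bound follows from convexity and the values and gradients on $X$ alone. Indeed, (4) is itself a convex problem which has these values and admits these gradients as subgradients. Further information, such as a verified modulus of strong convexity, is not used here.

Let $\mathbf F_t:=\{m2^p:m,p\in\mathbf Z,\ |m|<2^t\}$. Rounding to nearest satisfies $\|\mathrm{fl}(x)-x\|\le2^{-t}\|x\|$. We study

$$E_k(t):=\inf\{\operatorname{err}(X):X\subset\mathbf F_t^n,\ 1\le|X|\le k\},$$

and call $-\log_2E_k(t)$ the number of bits which $k$ vectors can verify. Only the linearization points are restricted. Function values, gradients and multipliers are real numbers.

## 3. Lower Bounds from Several Linearizations

The following standard consequence of weak duality can be evaluated in interval arithmetic.

LEMMA 1. *Let $X=\{x^1,\dots,x^k\}$, let $\lambda_i$ be weights, and let $\varphi(x):=f(x)+y^TG(x)-z^T(Hx-h)$ with $y\ge0$. With $d:=\sum\lambda_i\nabla\varphi(x^i)$,*

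$$\sum_i\lambda_i\big(\varphi(x^i)-\nabla\varphi(x^i)^Tx^i\big)+\underline x^Td^++\overline x^Td^-\le\underline f(X). \tag{5}$$

*Proof.* The left side is the minimum of $\sum\lambda_i\varphi_{x^i}$ over the box. If $\xi$ is feasible for (4), then $\varphi_{x^i}(\xi)\le f_{x^i}(\xi)$ for all $i$. □

For $k=1$ this is the bound of Lemma 1 in [10]. By linear programming duality, its maximum over $y$ and $z$ is then $\underline f(X)$.

For points $x^i$ with weights $\lambda_i$ we write

$$g:=\sum\lambda_i(x^i-x^*),\qquad\sigma:=\sum\lambda_i\|x^i-x^*\|^2,$$

so that $\|g\|^2\le\sigma$. We call (3) *smooth* if $f$ and $G$ have Lipschitz continuous second derivatives near $x^*$. Then, for points near $x^*$ and bounded $y,z$, Taylor's formula gives

$$\sum\lambda_i\varphi_{x^i}(\xi)=\varphi(x^*)+\big(\nabla\varphi(x^*)+\nabla^2\varphi(x^*)g\big)^T(\xi-x^*)+O(\sigma), \tag{6}$$

uniformly for $\xi$ in the box. If $(x^*,y^*,z^*)$ is a Karush-Kuhn-Tucker point, the corresponding Lagrangian $\varphi^*$ satisfies $\varphi^*(x^*)=f^*$ and $\nabla\varphi^*(x^*)=0$. Hence

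$$\operatorname{err}(X)=O(\|g\|+\sigma). \tag{7}$$

We therefore need floating-point vectors with an accurate weighted mean and a small second moment. A simple construction lets each point compensate the rounding error of its predecessor. This is the error feedback of sigma-delta quantization (see [4]), used here with doubly exponentially decreasing coefficients.

ALGORITHM 1.

1. *Set $\varepsilon:=(\|x^*\|+1)2^{-t}$, $q:=\varepsilon^{2^{1-k}}$, $\mu_i:=2^{1-i}q^{2^{i-1}-1}$, and $r^0:=0$.*
2. *For $i=1,\dots,k$ set $x^i:=\mathrm{fl}(x^*-r^{i-1}/\mu_i)$ and $r^i:=r^{i-1}+\mu_i(x^i-x^*)$.*
3. *Set $\lambda_i:=\mu_i/(\mu_1+\dots+\mu_k)$.*

THEOREM 1. *Let (3) be smooth and have a Karush-Kuhn-Tucker point. There are constants $C$ and $t_0$ such that*

$$E_k(t)\le C\,2^{-(2-2^{1-k})t}\qquad\text{for all }k\ge1,\ t\ge t_0.$$

*In particular, $1+\lceil\log_2t\rceil$ vectors can verify $2t-O(1)$ bits.*

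*Proof.* Let $\varepsilon\le1/4$. We have $\mu_1=1$, and for $2\le i\le k$

$$2\le\frac{\mu_{i-1}}{\mu_i}=2q^{-2^{i-2}}\le\frac2{\sqrt\varepsilon},\qquad\frac{\mu_{i-1}^2}{\mu_i}=\frac{2^{3-i}}q.$$

The vector $r^i/\mu_i$ is the rounding error of step $i$, and $\|r^1\|\le\varepsilon$. If $\|r^{i-1}\|\le\mu_{i-1}\varepsilon$, then the next argument of $\mathrm{fl}$ lies within $2\sqrt\varepsilon\le1$ of $x^*$. By induction $\|r^i\|\le\mu_i\varepsilon$ for all $i$.

It follows that $\|x^i-x^*\|\le2\varepsilon\mu_{i-1}/\mu_i\le4\sqrt\varepsilon$ for $i\ge2$. Consequently

$$\|g\|\le\mu_k\varepsilon\le\frac{\varepsilon^2}q,\qquad\sigma\le\varepsilon^2+4\varepsilon^2\sum_{i\ge2}\frac{2^{3-i}}q\le\frac{17\varepsilon^2}q,$$

and (7) proves the assertion. □

For sharper results we take the active constraints into account. Let $\Gamma:\mathbf R^n\to\mathbf R^l$ consist of $Hx-h$ and of the components of $G$ which vanish at $x^*$. Let $J(x)$ be its Jacobian, and $J:=J(x^*)$. We call a smooth problem with a Karush-Kuhn-Tucker point *nondegenerate* if

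(a) $J$ has rank $l$, and $l<n$;

(b) the multipliers of the active inequalities are positive;

(c) $\nabla^2f(x^*)$ is positive definite.

Then $Q:=\nabla^2\varphi^*(x^*)$ is positive definite as well.

Put $s:=n-l$. For a vector or matrix with $n$ rows, a prime denotes the first $s$ rows, and a double prime the last $l$ rows. Let $N:=Q^{-1}J^T$. If $N''$ is nonsingular, we define

$$B:=-N'(N'')^{-1},\qquad Pv:=v'+Bv''. \tag{8}$$

The kernel of $P$ is the range of $N$. For $l=0$ the matrix $B$ is empty and $P$ is the identity. The next lemma shows that in (7) only $Pg$ matters.

LEMMA 2. *Let (3) be nondegenerate with nonsingular $N''$. For every sufficiently small closed ball $U$ about $x^*$ there is a constant $C$ with the following properties.*

(i) *If $X\subset U$, then $\operatorname{err}(X)\le C(\|Pg\|+\sigma)$ for all weights.*

(ii) *If $\operatorname{err}(X)\le1/C$, then $\operatorname{dist}(x^*,X)^2\le C\operatorname{err}(X)$.*

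(iii) *Suppose that $|X|=1$ or that $\Gamma$ is affine. If $\operatorname{err}(X)\le1/C$, then there are weights on $X\cap U$ with $\|Pg\|+\sigma\le C\operatorname{err}(X)$.*

*Proof.* (i) With $\nu:=(N'')^{-1}g''$ we have $g=N\nu+(Pg,0)$, and hence $Qg=J^T\nu+O(\|Pg\|)$. Put $\varphi:=\varphi^*-\nu^T\Gamma$. By (b), its inequality multipliers are nonnegative if $U$ is small. Moreover,

$$\varphi(x^*)=f^*,\qquad\nabla\varphi(x^*)=-J^T\nu,\qquad\nabla^2\varphi(x^*)g=Qg+O(\|g\|^2).$$

Now (5) and (6) give (i).

(ii) Let $\rho$ be the radius of $U$, and $\beta(x):=f^*-f_x(x^*)$. By (c), there is $\gamma>0$ with $\beta(x)\ge\gamma\|x-x^*\|^2$ on $U$. By convexity $\beta$ is nondecreasing along rays from $x^*$, so $\beta\ge\gamma\rho^2$ outside $U$. Since $x^*$ is feasible for (4), we have $\operatorname{err}(X)\ge\min_X\beta$. If $\operatorname{err}(X)$ is small, this minimum is attained at a point $x^1\in U$, and (ii) follows.

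(iii) The inequality $f_x\le f$ on the unit ball about $x^*$ gives $\|\nabla f(x)\|\le\beta(x)+C$. Therefore

$$1+\|\nabla f(x)\|\le C\beta(x)\qquad\text{for }x\notin U. \tag{9}$$

Let $\Pi$ and $\Pi^*$ be the orthogonal projectors onto the kernels of $J(x^1)$ and $J$. We may assume that the inactive inequalities hold on $U$. Under either hypothesis of (iii), the linearized active constraints are constant on $x^*+\ker J(x^1)$. Hence the intersection of this set with $U$ is feasible for (4). The minimax theorem, applied on this intersection, gives weights with

$$\operatorname{err}(X)\ge\sum\lambda_i\beta(x^i)+\rho\,\Big\|\Pi\sum\lambda_i\nabla f(x^i)\Big\|.$$

By (9), the points outside $U$ contribute $O(\operatorname{err}(X))$ both to the total weight and to the sum of gradients. We delete them and renormalize. Then $\sigma$ and $\|\Pi\sum\lambda_i\nabla f(x^i)\|$ are $O(\operatorname{err}(X))$.

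Since $\Pi\nabla f(x^i)=\Pi\nabla\varphi^*(x^i)$, Taylor's formula yields $\|\Pi Qg\|=O(\operatorname{err}(X))$. In the affine case $\Pi=\Pi^*$. If $|X|=1$, then $\|\Pi-\Pi^*\|=O(\|g\|)$ by (a). In both cases $\|\Pi^*Qg\|=O(\operatorname{err}(X))$. Finally, $\Pi^*Q$ and $P$ have the same kernel, so $\|Pg\|\le C\|\Pi^*Qg\|$. □

## 4. Approximation by Lattice Simplices

Near almost every point the floating-point vectors form a scaled copy of $\mathbf Z^n$. Lemma 2 thus leads to the following question.

Let $B$ be uniformly distributed in a unit cube $\mathcal B\subset\mathbf R^{s\times l}$ with integer vertices, and let $Pv=v'+Bv''$. Let $\theta\in\mathbf R^n$ be independent of $B$ and uniformly distributed modulo $\mathbf Z^n$. A *$(k,V,\delta)$-representation* consists of points $u^1,\dots,u^k\in\mathbf Z^n$ and weights $\lambda_i$ with

$$\Big\|P\Big(\sum\lambda_iu^i-\theta\Big)\Big\|\le\delta,\qquad\sum\lambda_i\|u^i-\theta\|^2\le V.$$

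How small can $\delta$ be for given $V$? We show that for $k\le s$ the threshold is $V^{1-b_k}$.

For $k=1$ this is a classical problem of inhomogeneous approximation, see Cassels [3]. For larger $k$ it is related to approximation by rational subspaces [16] and to the counting of rational flags [9]. Here, however, the bound on the second moment couples the length of each edge to its weight, and the edges of a good simplex have very different lengths.

In this section constants depend only on $n$ and $\mathcal B$. For $V\ge1$ we put

$$D_j:=V^{b_j},\qquad\delta_j:=\frac V{D_j}\quad(0\le j\le s),\qquad R_j:=\frac{D_{j+1}}{D_j^2}\quad(0\le j<s).$$

Then $D_0=\sqrt V$, $D_1\ge V$, and $R_j\ge1$. The recursion (1) says that

$$R_j^{\,s-j}=D_j^{\,l}\,D_1\cdots D_j. \tag{10}$$

It also implies

$$V^{l/2+j}\prod_{i=1}^jD_i^{\,n+j-2i}=\delta_{j+1}^{-(s-j)}\qquad(0\le j<s). \tag{11}$$

Indeed, (11) holds for $j=0$. In passing from $j-1$ to $j$, the exponent of $V$ on either side increases by $1+(n-j)b_j+b_1+\dots+b_{j-1}$.

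The map $\phi\mapsto(P\phi,\phi'')$ preserves volume. Hence, for fixed $B$, $c\in\mathbf R^n$, $\rho>0$ and measurable $S\subset\mathbf R^s$,

$$\operatorname{Prob}_\theta\big\{\text{some }\phi\in\theta-c-\mathbf Z^n\text{ has }\|\phi\|\le\rho,\ P\phi\in S\big\}\le(2\rho)^l\operatorname{vol}S. \tag{12}$$

For $K\ge1$, a *$K$-chain of length $j$* consists of linearly independent vectors $v_1,\dots,v_j\in\mathbf Z^n$ and numbers $\lambda_i$ such that

$$\|v_i\|\le L_i\le KD_i,\qquad0\le\lambda_i\le KV/L_i^2$$

for some $1\le L_1\le\dots\le L_j$. Its *span* is the linear span of the $v_i$, and its *sum* is $\sum\lambda_iv_i$. The sums of all chains can be approximated by a small set.

LEMMA 3. *Let $0\le j<s$ and $0<\delta\le\delta_{j+1}$. There is a set of at most*

$$CK^{nj}\,V^{-l/2}\,\delta_{j+1}^{-(s-j)}\,\delta^{-j}$$

*pairs $(W,c)$, with $W$ a $j$-dimensional subspace and $c\in W$, which has the following property. For every $K$-chain of length $j$ with span $W$ and sum $w$, the set contains a pair $(W,c)$ with $\|w-c\|\le\delta$.*

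*Proof.* After replacing $K$ by $4K$, we may assume that the $L_i$ are powers of two. We fix them and count the flags $W_1\subset\dots\subset W_j$, where $W_i:=\operatorname{span}(v_1,\dots,v_i)$.

Let $W_1,\dots,W_{i-1}$ be given, and fix one admissible choice of $v_1,\dots,v_{i-1}$ for them. If $W_i=W_{i-1}+\mathbf Rv$ with $v\in\mathbf Z^n$ and $\|v\|\le L_i$, consider the points

$$v+\sum_{p<i}m_pv_p,\qquad m_p\in\mathbf Z,\quad0\le m_p\le L_i/L_p.$$

They are distinct, lie in $W_i\setminus W_{i-1}$, and have norm at most $nL_i$. There are at least $\prod_{p<i}(L_i/L_p)$ of them, and different spaces $W_i$ give disjoint sets. Hence there are at most $CL_i^{n-i+1}L_1\cdots L_{i-1}$ choices for $W_i$, and at most $C\prod_iL_i^{n+j+1-2i}$ flags.

For a fixed flag choose unit vectors $e_i\in W_i\cap W_{i-1}^\perp$, where $W_0:=\{0\}$. Then

$$|e_i^Tw|\le\sum_{p\ge i}\lambda_p\|v_p\|\le nKV/L_i.$$

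Since $KV/L_i\ge\delta_i\ge\delta$, this box in $W_j$ has a $\delta$-net with at most $C\prod_iKV/(L_i\delta)$ points. For fixed $L_i$ we therefore need at most $C(KV/\delta)^j\prod_iL_i^{n+j-2i}$ pairs.

The exponents $n+j-2i$ are positive and have sum $(n-1)j$. Summing over the powers of two $L_i\le KD_i$ and using (11) completes the proof. □

We first show that the threshold cannot be improved.

LEMMA 4. *Let $1\le k\le s$. There is a constant $C$ such that, for $T\ge2$ and $V\ge1$, a $(k,V,T^{-C}\delta_k)$-representation exists with probability at most $1/T$.*

*Proof.* Numbers $4=K_0\le K_1\le\dots\le K_k$ will be chosen below. Suppose that a $(k,V,\delta_k/K_k)$-representation exists, and let $\bar u$ be its weighted mean. The weights with this mean form a polytope, on which the second moment is minimal at a vertex. So we may assume that the points with positive weight are affinely independent.

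Let $u$ be the one among them nearest to $\theta$. Write the others as $u+v_1,\dots,u+v_p$, where $p<k$, with weights $\lambda_i$ and nondecreasing lengths $L_i:=\|v_i\|$. Since $L_i\le2\|u+v_i-\theta\|$, we have $\sum\lambda_iL_i^2\le4V$.

Let $j\le p$ be maximal such that $L_i\le K_iD_i$ for all $i\le j$, and put $\delta:=\delta_{j+1}/K_{j+1}$. Then $\delta_k/K_k\le\delta\le1$. The first $j$ vectors form a $K_j$-chain with sum $w$. The remainder $\bar u-u-w$ vanishes if $j=p$. Otherwise its norm is at most $4V/L_{j+1}\le4\delta$.

Take the pair $(W,c)$ given by Lemma 3. The vector $\phi:=\theta-u-c$ differs from $\theta-\bar u$ by at most $5\delta$. Hence $\|\phi\|\le6\sqrt V$ and $\|P\phi\|\le C\delta$. By (12) and Lemma 3, for given $j$ this has probability at most

$$C_1K_j^{nj}(\delta/\delta_{j+1})^{s-j}\le C_1K_j^{nj}/K_{j+1},$$

with a constant $C_1\ge1$. Choose $K_{j+1}:=nC_1TK_j^{n^2}$. Then the sum over $j<k$ is at most $1/T$, and $K_k$ is bounded by a fixed power of $T$. □

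For the converse we use Khinchine's flatness theorem (see [12]). *There is a number $F\ge1$, depending only on $n$, such that a convex body $\mathcal K\subset\mathbf R^n$ contains an integer point whenever its width $\max_{\mathcal K}a^Tv-\min_{\mathcal K}a^Tv$ is at least $F$ for every nonzero $a\in\mathbf Z^n$.*

LEMMA 5. *Let $1\le k\le s$. There is a constant $C$ such that, for $T\ge2$ and $V\ge T^C$, the following holds with probability at least $1-1/T$. There is a $(k,T^CV,T^C\delta_k)$-representation whose points lie within $T^C\sqrt{D_k}$ of $\theta$.*

*Proof.* For $a\in\mathbf R^n$ put $a^B:=a''-B^Ta'$. Then

$$a^Tv=a'^TPv+(a^B)^Tv''\qquad\text{for all }v, \tag{13}$$

and $|a|_{j,B}:=\max\{\|a'\|/R_j,\ D_j\|a^B\|\}$ is a norm.

We add the points one at a time. For $K\ge2$, call $(B,\theta)$ *$(j,K)$-good* if there are $u\in\mathbf Z^n$, linearly independent $v_1,\dots,v_j\in\mathbf Z^n$ with span $W$, and $w=\sum\lambda_iv_i$, such that

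(G1) $\|\theta-u\|\le KD_0$, $\ \|v_i\|\le KD_i$, and $0\le\lambda_i\le KV/D_i^2$;

(G2) the residual $r:=P(\theta-u-w)$ satisfies $\|r\|\le K\delta_{j+1}$;

(G3) $|a|_{j,B}\ge1/K$ for every nonzero $a\in\mathbf Z^n\cap W^\perp$.

The purpose of (G3) is to limit the number of integer vectors which can obstruct the next step.

*Step 1: the first point.* Let $M\ge1$. If a nonzero integer vector satisfies $|a|_{0,B}<1/M$, then $a'\ne0$, and there are at most $(3R_0/M)^s$ possibilities for $a'$. For each of them $B^Ta'$ is uniformly distributed modulo $\mathbf Z^l$. By (10), such a vector exists with probability at most

$$(3R_0/M)^s(2/D_0)^l\le3^n/M.$$

We take $M:=3^nnT$. If no such vector exists, then by (13) the body

$$\{\theta+\zeta:\ \|P\zeta\|\le FM/R_0,\ \|\zeta''\|\le FMD_0\}$$

has width at least $F$ for all nonzero integer $a$. So it contains an integer point $u$. Since $\delta_1=1/R_0$, the pair is $(0,CT)$-good with probability at least $1-1/(nT)$.

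*Step 2: the next point.* Let $j\le k-2$, and let $(B,\theta)$ be $(j,K)$-good. With a new parameter $M\ge2K$, for which we assume $V\ge M^2$, put

$$D:=D_{j+1},\qquad\delta:=\delta_{j+1},\qquad\mu:=V/D^2=\delta/D,\qquad R:=R_{j+1}/M.$$

An *obstruction* is a nonzero vector $a\in\mathbf Z^n\cap W^\perp$ with

$$\|a'\|\le R,\qquad\|a^B\|\le1/D,\qquad|a'^Tr|\le\mu. \tag{14}$$

Suppose that there is none. Consider the convex body of all vectors $\zeta-\sum_{i\le j}\tau_iv_i$ with

$$0\le\tau_i\le F,\qquad\|\zeta''\|\le FD,\qquad\|P\zeta-\tau r/\mu\|\le F/R\ \text{ for some }\tau\in[F,2F].$$

By (13) its width for $a$ equals

$$F\Big(\sum_i|a^Tv_i|+2D\|a^B\|+\frac{2\|a'\|}R+\frac{|a'^Tr|}\mu\Big).$$

This is at least $F$ for every nonzero integer $a$, because either some integer $a^Tv_i$ is nonzero or one of the inequalities (14) fails. Hence the body contains an integer point $v_{j+1}=\zeta-\sum\tau_iv_i$.

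Set $\lambda_{j+1}:=\mu/\tau$, and increase each earlier $\lambda_i$ by $\mu\tau_i/\tau\in[0,\mu]$. The new sum is $w^+=w+(\mu/\tau)\zeta$, and the new residual $r^+=r-(\mu/\tau)P\zeta$ satisfies

$$\|r^+\|\le\mu/R=M\delta_{j+2}. \tag{15}$$

Also $\|P\zeta\|\le2FKD+FM$, and therefore $\|v_{j+1}\|\le CKMD$. Thus (G1) and (G2) hold for $j+1$, with $CKM$ in place of $K$.

To verify (G3), let $a\ne0$ be an integer vector orthogonal to $v_1,\dots,v_{j+1}$. Then $a^T\zeta=0$, and (13) gives

$$|a'^Tr|=\big|a'^Tr^+-(\mu/\tau)(a^B)^T\zeta''\big|\le\mu\big(\|a'\|/R+D\|a^B\|\big).$$

If $|a|_{j+1,B}<1/(2M)$, then $a$ would be an obstruction. So (G3) holds as well.

We have shown that the pair is $(j+1,CKM)$-good, unless there is an obstruction or $v_{j+1}\in W$. We now bound the probabilities of these two failures.

*Step 3: linear dependence.* By (G1), the old data form a $K^3$-chain, with $L_i=KD_i$. Lemma 3 provides at most $K^CV^{-l/2}\delta^{-s}$ pairs $(W,c)$. For one of them $\|w-c\|\le\delta$. Since $\|w\|\le nK^2$, the vector $\phi:=\theta-u-c$ satisfies

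$$\|\phi\|\le CK^2\sqrt V,\qquad\|P\phi\|\le CK\delta. \tag{16}$$

Fix $B$, a pair $(W,c)$, a unit vector $e\in\mathbf R^s$, and $\eta>0$. By (12), the probability that some $u$ gives both (16) and $|e^TP\phi|\le\eta\delta$ is at most

$$K^CV^{l/2}\delta^s\eta. \tag{17}$$

Since $j<s$, we can choose $e$ orthogonal to $PW$, depending only on $B$ and $W$. If $v_{j+1}\in W$, then $w^+-c\in W$, and (15) gives

$$|e^TP\phi|=|e^Tr^+|\le M\delta_{j+2}\le(M/V)\delta.$$

Summing (17) over the pairs, this failure has probability at most $K^CM/V$.

*Step 4: obstructions.* Let $a$ be an obstruction. Then $a'\ne0$, because $D>1$. Since $a$ is orthogonal to $w-c$, formula (13) gives $|a'^TP(w-c)|\le\delta/D=\mu$. Hence $|a'^TP\phi|\le2\mu$, and (17) applies with $\eta=2/(D\|a'\|)$. The probability of an obstruction is therefore at most $K^C\max_WI(W)$, where

$$I(W):=\int_{\mathcal B_W}\sum_a\frac1{D\|a'\|}\,dB.$$

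Here $\mathcal B_W$ is the set of $B\in\mathcal B$ for which (G3) holds. The sum extends over the nonzero $a\in\mathbf Z^n\cap W^\perp$ with $\|a'\|\le R$ and $\|a^B\|\le1/D$.

Divide $\mathcal B$ into cubes of side $\kappa:=1/\lceil R_jD_j\rceil$, and consider one which contains a matrix $B_0\in\mathcal B_W$. If a vector with $\rho/2<\|a'\|\le\rho$ occurs in the sum for some $B$ in this cube, then

$$1/K\le|a|_{j,B_0}\le D_j/D+n\rho/R_j.$$

Since $D_j/D\le V^{-1/2}\le1/(2K)$, it follows that $|a|_{j,B_0}\le2n\rho/R_j$.

By (G3), distinct points of $\mathbf Z^n\cap W^\perp$ have distance at least $1/K$ in this norm. Comparing volumes in $W^\perp$, we see that at most $(6nK\rho/R_j)^{n-j}$ such vectors occur. For each of them, the condition $\|a^B\|\le1/D$ confines every column of $B$ to a slab of width at most $4/(D\rho)$. So it holds on a fraction at most $C(D\rho\kappa)^{-l}$ of the cube.

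Summing over the cubes, the vectors with $\rho/2<\|a'\|\le\rho$ contribute to $I(W)$ at most

$$CK^n\Big(\frac\rho{R_j}\Big)^{n-j}\Big(\frac{R_jD_j}{D\rho}\Big)^l\frac1{D\rho}=CK^n\Big(\frac\rho{R_{j+1}}\Big)^{s-j-1},$$

where we used (10) for $j$ and $j+1$. The last exponent is at least one. Summing over $\rho=R,R/2,R/4,\dots$ gives $I(W)\le CK^n/M$.

*Step 5: conclusion.* The two failures together have probability at most $K^{C_2}(1/M+M/V)$, with a constant $C_2\ge1$. For $M:=2nTK^{C_2}$ and $V\ge M^2$, this is at most $1/(nT)$.

We apply this for $j=0,\dots,k-2$. All values of $K$ and $M$ are bounded by a fixed power of $T$, so the conditions $V\ge M^2$ hold for $V\ge T^C$. With probability at least $1-1/T$, the pair is then $(k-1,K)$-good, with $K$ bounded by a fixed power of $T$.

Give $u+v_i$ the weight $\lambda_i$, and give $u$ the weight $1-\sum\lambda_i\ge1-nK/V\ge0$. The residual is at most $K\delta_k$, and the second moment is at most $2K^2V+2nK^3V$. All points lie within $2KD_{k-1}\le2K\sqrt{D_k}$ of $\theta$. □

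Given $B$ and $\theta$, this proof constructs each point by solving one convex integer feasibility problem in $n$ variables (see [8] for algorithms).

## 5. The Number of Verifiable Bits

We can now prove the main result. Its exceptional set does not depend on the functions which define the problem.

THEOREM 2. *Let $0\le l<n$ and $s=n-l$. There is a set $\mathcal Z\subset\mathbf R^n\times\mathbf R^{s\times l}$ of Lebesgue measure zero with the following property. Let (3) be nondegenerate with $l$ active constraints, let $N''$ be nonsingular, and let $(x^*,B)\notin\mathcal Z$. Then there is a constant $C$ such that, for all $k\ge1$ and all sufficiently large $t$:*

(i) $E_k(t)\le t^C\,2^{-\omega_kt}$, *with $\omega_k$ given by (1) and (2).*

(ii) $E_k(t)\ge t^{-C}\,2^{-\omega_kt}$, *provided that $k=1$, or $k>n-l$, or the active constraints are affine.*

(iii) *The correctly rounded optimal point satisfies $t^{-C}2^{-t}\le\operatorname{err}(\{\mathrm{fl}(x^*)\})\le C2^{-t}$.*

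*Proof.* Up to a null set, $\mathbf R^n$ is a countable union of open boxes $\mathcal I=\prod_i\pm(2^{m_i-1},2^{m_i})$ with $m_i\in\mathbf Z$. Fix one, and let $\Delta:=\operatorname{diag}(2^{m_i})$, with diagonal blocks $\Delta_1$ and $\Delta_2$ of orders $s$ and $l$. Inside $\mathcal I$ the set $\mathbf F_t^n$ coincides with $2^{-t}\Delta\mathbf Z^n$. Put

$$\theta_t:=2^t\Delta^{-1}x^*,\qquad\tilde B:=\Delta_1^{-1}B\Delta_2,\qquad\tilde Pv:=v'+\tilde Bv''.$$

Then $P\Delta=\Delta_1\tilde P$. For points $x^i=2^{-t}\Delta u^i$, the quantity $\|Pg\|+\sigma$ therefore agrees up to constant factors with

$$\Psi:=2^{-t}\Big\|\tilde P\Big(\sum\lambda_iu^i-\theta_t\Big)\Big\|+2^{-2t}\sum\lambda_i\|u^i-\theta_t\|^2.$$

By countability it suffices to let $x^*$ be uniform in $\mathcal I$ and, independently, $\tilde B$ uniform in a cube $\mathcal B$. Then each $\theta_t$ is uniform modulo $\mathbf Z^n$. All events below depend only on $(x^*,B)$. We apply Lemma 2 with $U\subset\mathcal I$.

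First let $k\le s$. Take $V:=2^{t/b_k}$ and $T:=t^2$, so that

$$D_k=2^t,\qquad2^{-t}\delta_k=2^{-2t}V=2^{-\omega_kt}.$$

By the Borel-Cantelli lemma, almost surely the exceptional events of Lemmas 4 and 5 occur for only finitely many $t$.

For large $t$, Lemma 5 then gives points with $\Psi\le t^C2^{-\omega_kt}$. The corresponding $x^i$ lie within $t^C2^{-t/2}$ of $x^*$, and hence in $U$. So Lemma 2(i) proves (i). By Lemma 4, every choice of at most $k$ points and weights has $\Psi\ge t^{-C}2^{-\omega_kt}$. So Lemma 2(iii) proves (ii).

Next let $k>s$. The point $\theta_t$ is a convex combination of the vertices of a unit lattice cube. By Carathéodory's theorem in $\mathbf R^s$, at most $s+1$ of these vertices suffice to make the first term of $\Psi$ vanish. Then $\Psi\le n2^{-2t}$, which proves (i). Almost surely $\operatorname{dist}(\theta_t,\mathbf Z^n)\ge t^{-2}$ for large $t$, and Lemma 2(ii) proves (ii).

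Finally, if $u$ is the integer point nearest to $\theta_t$, then $u-\theta_t$ is uniform in $[-\frac12,\frac12]^n$. Thus $\|\tilde P(u-\theta_t)\|<t^{-2}$ has probability at most $2t^{-2}$. The Borel-Cantelli lemma and Lemma 2 give (iii). □

The hypotheses on $(x^*,B)$ hold for almost all affine perturbations of the data, in the following sense.

COROLLARY 1. *Let $f$ and $G$ have locally Lipschitz continuous second derivatives, and let $\nabla^2f$ be positive definite everywhere. Add a linear function to $f$, and an affine function to every constraint other than the simple bounds. For almost all choices of the added coefficients the following holds. If the resulting problem has a Karush-Kuhn-Tucker point with $l<n$ active constraints, none of them a simple bound, then it satisfies the conclusions of Theorem 2.*

*Proof.* Fix one of the finitely many possible active sets, and let $\eta\in\mathbf R^l$ be its multipliers, signed so that $\varphi^*=f+\eta^T\Gamma$. The coefficients added to $f$ and $\Gamma$ are determined by the triple $(x^*,J,\eta)$, through the conditions

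$$J(x^*)=J,\qquad\Gamma(x^*)=0,\qquad\nabla f(x^*)+J^T\eta=0$$

on the perturbed functions. This defines a locally Lipschitz map between two spaces of dimension $n+ln+l$, and such a map takes null sets to null sets. It therefore suffices to show that the triples which violate the hypotheses of Theorem 2 form a null set.

The triples with a vanishing multiplier form a null set. The matrix $Q$ depends only on $x^*$ and $\eta$. When these are fixed, $J\mapsto N$ is a linear isomorphism. Hence $N''$ is nonsingular for almost all $J$, and then $J$ has rank $l$. For fixed nonsingular $N''$, the map $N'\mapsto B$ is also a linear isomorphism. Fubini's theorem completes the proof. □

In particular, for almost all strictly convex quadratic programs with $l<n$ equations, no inequalities other than the simple bounds, and an optimal point in the interior of the box,

$$-\log_2E_k(t)=\omega_kt+O(\log t)\qquad\text{for every }k.$$

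Some values of $\omega_k$ are listed below.

| $n$ | $l$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| 2 | 0 | 1 | 5/3 | 2 | 2 |
| 2 | 1 | 4/3 | 2 | 2 | 2 |
| 3 | 0 | 1 | 8/5 | 32/17 | 2 |
| 3 | 1 | 6/5 | 9/5 | 2 | 2 |
| 4 | 0 | 1 | 11/7 | 35/19 | 131/67 |
| 4 | 1 | 8/7 | 12/7 | 176/91 | 2 |

For fixed $k$ and $l$, the recursion gives $b_k\to2^{k-1}$ as $n\to\infty$. Hence the exponent $2-2^{1-k}$ of Theorem 1 cannot be replaced by a larger number that is independent of the dimension.

## 6. Example

We illustrate the difference between parts (i) and (iii) of Theorem 2, using six decimal digits for readability. Consider

$$\min\tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad x_1+\sqrt2\,x_2=1,\quad0\le x_1,x_2\le1.$$

Here $n=2$, $l=1$, $x^*=(1/3,\sqrt2/3)$ and $f^*=1/6$. The feasible set is the segment from $(1,0)$ to $(0,1/\sqrt2)$, so

$$\underline f(\{x\})=\min\{x_1,\ x_2/\sqrt2\}-\tfrac12\|x\|^2.$$

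| Linearization point | Distance from $x^*$ | Error of the bound |
|---|---|---|
| $(0.333333,\ 0.471405)$ | $5.8\cdot10^{-7}$ | $4.5\cdot10^{-7}$ |
| $(0.333316,\ 0.471380)$ | $3.0\cdot10^{-5}$ | $2.3\cdot10^{-9}$ |

The first point is the correctly rounded optimum. The second is about fifty times farther from $x^*$, but its bound is about two hundred times more accurate, because its gradient is almost normal to the segment. This is in line with $\omega_1=4/3$, which suggests eight digits from a six-digit vector.

At the two points $(0.333333,0.471405)$ and $(0.333333,0.471404)$, the slopes along the segment have opposite signs. A weighted sum of the two linearizations is therefore constant on the segment. Its error is at most the larger of the two values $\frac12\|x^i-x^*\|^2$, which is below $2\cdot10^{-13}$. This corresponds to $\omega_2=2$.

## 7. Conclusions

We have studied the loss of accuracy which arises when a smooth convex problem with finite simple bounds is linearized only at floating-point vectors. For generic nondegenerate problems, (i) the best single vector has the exponent $2n/(2n-l)$, (ii) the correctly rounded optimum has the exponent $1$, and (iii) $k$ vectors attain the exponent $\omega_k$, which is exact if the active constraints are affine. Whenever a Karush-Kuhn-Tucker point exists, the exponent $2-2^{1-k}$ is attainable.

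These results describe what the best points achieve. The constructions use the optimal point to more than $t$ bits, although the validity of the bound (5) does not depend on how the points were found.

Two questions remain open. For $1<k\le n-l$ and nonlinear active constraints we have not shown that $\omega_k$ is best possible, since each constraint may then receive its own weights. Also, Theorem 2 does not cover special positions of $x^*$, such as an active simple bound at zero, and we do not know the worst-case exponent in a fixed dimension.
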